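\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\U}{\mathbb U}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\bj}{\mathbf j}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sg}{\operatorname{sg}}

\begin{document}
\title{Learning POMDPs with Function Approximation of the Observation Channel Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sample complexity of discounted partially observed Markov decision processes (POMDPs) when function approximation is applied only to the observation channel. The hidden state space and dynamics are arbitrary, and neither observability nor filter stability is assumed. The observation densities are bounded by $K$ and lie in a known class of metric entropy $d\eta^{-p}$. With action set $\U$ and discount factor $\beta$, we show that $O(d\epsilon^{-\kappa})$ episodes yield an $\epsilon$-optimal policy for every $\kappa$ above
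\[
\kappa^*=\max\Big\{4,\ p+2,\ \frac{\log(K|\U|^2)}{\log(1/\beta)}\Big\}.
\]
This covers linear channels, and Lipschitz channels, for which discretizing a memory window is quasi-polynomial. We also give a single-trajectory version under minorization, and a polynomial-time version for Lipschitz channels. For linear and Lipschitz channels, $\kappa^*$ is the exact worst-case exponent when exploration does not react to the costs, and no learner has a worst-case exponent below $0.828\,\kappa^*$.
\end{abstract}

\section{Introduction}

A standard way to learn a POMDP is to treat the last $N$ observations and actions as a state. With continuous observations, the dimension of this state is proportional to $N$, and $N$ must grow with the required accuracy. Function approximation is meant to remove this difficulty. We ask how far it can do so.

\cite{ky22,ky23} show that finite-window policies are near optimal, and can be found by Q-learning, when the filter is stable. \cite{kby} treats continuous spaces by quantization. Kara \cite{kara25} studies general linear bases on the window, and \cite{kara26} extends that analysis to non-Markov processes. In these two papers, the near-optimality bound for a learned policy is proved for quantization bases. For Lipschitz densities on $[0,1]^n$, an error of $\epsilon$ then calls for cells of width of order $\epsilon$. Even under exponential filter stability it also calls for $N$ of order $\log(1/\epsilon)$. The resulting table has $\exp(\Theta(n\log^2(1/\epsilon)))$ entries.

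Polynomial sample bounds are known under assumptions on the hidden part of the model. \cite{cai} needs $O(\epsilon^{-2})$ episodes when the transitions and the channel are linear and the channel is invertible. \cite{liu,uehara} cover large classes of observable models, \cite{jordan} treats tabular filter-stable models, and \cite{tan} uses a Doeblin condition. \cite{kmn} allows arbitrary dynamics, but competes only with a policy class of bounded complexity.

In this paper we restrict only the observation densities, and we compete with all admissible policies. Theorem \ref{upper} gives every exponent above
\begin{equation}\label{kstar}
\kappa^*=\max\Big\{4,\ p+2,\ \frac{\log(K|\U|^2)}{\log(1/\beta)}\Big\},
\end{equation}
where $p=n$ for Lipschitz densities. The observation dimension and the horizon therefore enter through a maximum, whereas discretization multiplies them. For a channel in the span of known basis functions, the number of episodes is linear in the size of the basis. Theorem \ref{window} carries the bound to single trajectories and finite-memory policies, as in \cite{kara25}. Theorem \ref{poly} attains at most twice the exponent in polynomial time.

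Theorem \ref{lower} shows that each term of \eqref{kstar} is necessary for exploration based on observations and actions, which includes the exploration in \cite{kara25}. A decision tree with $K$ observations per step would suggest $K|\U|$ in the last term. The second factor $|\U|$ appears because even a weak channel lets the hidden state check the actions against earlier observations. For learners that also steer their exploration by the costs, we prove the first two terms exactly and the third within a factor $2\sqrt2-2$. That gap remains open.

We use several known tools: a change of measure to independent observations \cite{wits}, Maurey's sampling argument and its multiscale form \cite{pisier,ckp}, minimum distance estimation \cite{yat}, sparse grids \cite{bg}, a Dantzig-type linear program \cite{ct}, and multilevel Monte Carlo for Bellman equations \cite{beck}. Mixtures of product densities are known to escape the curse of dimensionality in density estimation \cite{vl,van}. Our lower bounds draw on combination locks \cite{kal}, random fingerprints for equality \cite{kn}, and the difficulty of uniformity testing, which \cite{chen} used for POMDPs.

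\subsection{The model and the learning problem}

The hidden space $\X$ and the observation space $\Y$ are standard Borel, and $\U$ is finite with $|\U|\ge2$. The system evolves as
\[
X_0\sim\mu,\qquad Y_t\sim g(X_t,y)\nu(dy),\qquad X_{t+1}\sim\mathcal T(\cdot|X_t,U_t),
\]
where $\nu$ is a known probability measure. An admissible policy $\gamma$ selects $U_t$, possibly at random, from $Y_{[0,t]}$ and $U_{[0,t-1]}$. For a measurable cost $c:\X\times\U\to[0,1]$ and $\beta\in(0,1)$, put
\[
J_\beta(\mu,\gamma)=E^\gamma_\mu\sum_{t\ge0}\beta^tc(X_t,U_t),\qquad
\Loss(\gamma)=J_\beta(\mu,\gamma)-\inf_{\gamma'}J_\beta(\mu,\gamma').
\]
The learner does not know $\X,\mu,\mathcal T,g$ or $c$. It runs $T$ finite episodes, each started from $\mu$, and records the observations, actions and costs. It then returns an admissible policy $\hat\gamma$.

\begin{assumption}\label{channel}
There are a known class $\G$ of probability densities with respect to $\nu$, and constants $K>1$, $d\ge1$, $p>0$, such that:
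\begin{itemize}
\item $g(x,\cdot)\in\G$ for every $x$, and every element of $\G$ is bounded by $K$;
\item for each $\eta\in(0,1]$, the class $\G$ contains an $\eta$-net in $L_\infty(\nu)$ with at most $\exp(d\eta^{-p})$ elements.
\end{itemize}
\end{assumption}

The densities bounded by $K$ in the span of $D$ given functions have nets of size $(3K/\eta)^D$. They satisfy the assumption with $p=1$ and $d=3KD$. Next, let $\Lip(K,\alpha)$ denote the Lebesgue densities on $[0,1]^n$ that are bounded by $K$ and $\alpha$-Lipschitz in the maximum norm. This class satisfies the assumption with $p=n$ \cite{kt}, and one may always take $K\le1+\alpha$.

Logarithms are natural unless a base is shown, and $[M]=\{1,\dots,M\}$. The constant $C$ may change from line to line. It never depends on $t$, $T$ or the window length.

\section{Reduction to Independent Observations}

In this section and the next, we write $m=t+1$ and $A=|\U|^m$.

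\subsection{Unnormalized costs}

For $u\in\U^m$, let $E^u$ denote expectation for the hidden chain driven by the fixed actions $u$. For $y\in\Y^m$, define
\begin{equation}\label{F}
F_t(y,u)=E^u\Big[c(X_t,u_t)\prod_{k=0}^tg(X_k,y_k)\Big].
\end{equation}
We approximate these functions in place of the Q-values, because they are mixtures of products. Let $\bar E^\gamma$ denote expectation when the observations are i.i.d.\ with law $\nu$ and $\gamma$ generates the actions. Set
\[
\|f\|_*=\sup_\gamma\bar E^\gamma\big|f(Y_{[0,t]},U_{[0,t]})\big|.
\]
For bounded $f$, backward induction gives a deterministic policy that attains the supremum.

\begin{lemma}\label{reduction}
\begin{enumerate}
\item[(i)] $J_\beta(\mu,\gamma)=\sum_t\beta^t\bar E^\gamma F_t$ for every admissible $\gamma$.
\item[(ii)] If $r_k\ge0$ and $\int r_k(x,y)\nu(dy)\le a_k$ for all $x$, then $\big\|E^u\prod_kr_k(X_k,y_k)\big\|_*\le\prod_ka_k$.
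\item[(iii)] Under i.i.d.\ uniform actions, every bounded $\varphi$ satisfies
\[
E\big[A\,c(X_t,U_t)\varphi(Y_{[0,t]},U_{[0,t]})\big]=\sum_u\int F_t(y,u)\varphi(y,u)\,\nu^m(dy).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By conditioning on its randomization, we may take $\gamma$ deterministic, so that $u_k$ is a function of $y_{[0,k]}$. By Tonelli's theorem, $\bar E^\gamma E^u\prod_kr_k$ is the total mass of
\[
\mu(dx_0)\,r_0(x_0,y_0)\nu(dy_0)\,\mathcal T(dx_1|x_0,u_0)\cdots r_t(x_t,y_t)\nu(dy_t).
\]
Integrating from the last variable to the first gives (ii). For $r_k=g$ this measure is the law of the controlled system, which gives (i). For (iii), condition on the action sequence.
\end{proof}

In particular, if $\hat\gamma$ minimizes $\sum_t\beta^t\bar E^\gamma\hat F_t$ for some estimates $\hat F_t$, then
\begin{equation}\label{plugin}
\Loss(\hat\gamma)\le2\sum_t\beta^t\|\hat F_t-F_t\|_*.
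\end{equation}

\subsection{Approximation of the unnormalized costs}

The following standard bound comes from Bernstein's inequality \cite[Section 2.8]{blm}, a union bound, and integration of the tail.

\begin{prop}\label{bern}
Let each of $S_1,\dots,S_D$ be an average of $r$ i.i.d.\ variables with absolute value at most $b$ and second moment at most $\sigma^2$. Then, with an absolute constant $C$,
\[
\Big(E\max_i|S_i-ES_i|^2\Big)^{1/2}\le C\Big(\sigma\sqrt{\frac{\log(2D)}r}+\frac{b\log(2D)}r\Big).
\]
\end{prop}

We now cover the functions \eqref{F} of all models at once, whatever their hidden spaces.

\begin{prop}\label{entropy}
Let $q>\max\{2,p\}$ and $R_0>K|\U|$. For every $t$ and $\eta\in(0,1]$ there is a finite set $\mathcal N$ of bounded functions with
\[
\log|\mathcal N|\le C\,d\,R_0^{m}\eta^{-q},
\]
such that $\min_{f\in\mathcal N}\|f-F_t\|_*\le\eta$ for every model whose densities lie in $\G$. Here $C$ depends only on $p,q,K,|\U|,R_0$.
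\end{prop}

\begin{proof}
\emph{Decomposition.} Fix $\delta\in(0,1/2)$. For $j\ge0$, let $g_j(x,\cdot)$ be the first nearest point to $g(x,\cdot)$ in the net of radius $\delta^{j+1}/2$. Put $D_0=g_0$ and $D_j=g_j-g_{j-1}$. Then $|D_j|\le\delta^j$ for $j\ge1$. As $x$ varies, $D_j(x,\cdot)$ takes at most $\exp(Cd\delta^{-pj})$ values.

For $\bj\in\mathbb Z_+^m$, write $|\bj|=\sum_kj_k$ and
\[
F_\bj(y,u)=E^u\Big[c(X_t,u_t)\prod_kD_{j_k}(X_k,y_k)\Big],\qquad
P_\bj(y,u)=E^u\prod_{k:j_k=0}g_0(X_k,y_k).
\]
Then $F_t=\sum_\bj F_\bj$. Lemma \ref{reduction}(ii) gives $\|P_\bj\|_*\le1$ and $\|F_\bj\|_*\le\delta^{|\bj|}$.

\emph{One block.} Fix $\zeta\in(0,1]$. The function $F_\bj(\cdot,u)$ is the mean of the random function $Z=I\prod_kD_{j_k}(X_k,\cdot)$, where $I$ is Bernoulli with conditional mean $c(X_t,u_t)$. We have
\[
|Z(y)|\le\delta^{|\bj|}K^m,\qquad EZ(y)^2\le\delta^{2|\bj|}K^mP_\bj(y,u).
\]
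For each $u$, average $r=\lceil K^m/\zeta^2\rceil$ independent copies of $Z$, and let $e(y,u)$ be the error. Apply Proposition \ref{bern} at a fixed $y$ to the $A$ averages, each divided by $\sqrt{1+P_\bj(y,u)}$. This gives
\[
E\max_u\frac{e(y,u)^2}{1+P_\bj(y,u)}\le Cm^2\delta^{2|\bj|}\zeta^2.
\]
By Cauchy--Schwarz and $\|1+P_\bj\|_*\le2$,
\[
\|e\|_*^2\le2\int\max_u\frac{e(y,u)^2}{1+P_\bj(y,u)}\,\nu^m(dy).
\]
Hence some realization has $\|e\|_*\le Cm\delta^{|\bj|}\zeta$. It is specified by $Ar$ values of $Z$, each from a model-independent set of size at most $\exp(Cmd\delta^{-p|\bj|})$. Since $q\ge2$, we obtain a cover of the possible $F_\bj$ with
\begin{equation}\label{block}
\text{radius}\le Cm\delta^{|\bj|}\zeta,\qquad
\log(\text{size})\le Cmd(K|\U|)^m\zeta^{-q}\delta^{-p|\bj|}.
\end{equation}
For $\zeta>1$, the zero function alone satisfies \eqref{block}.

\emph{All blocks.} Choose $b\in(p/q,1)$, and use $\zeta=\zeta_0\delta^{-b|\bj|}$ in block $\bj$. Only finitely many of the covers differ from $\{0\}$. Their sum has radius at most $Cm\zeta_0(1-\delta^{1-b})^{-m}$, and we choose $\zeta_0$ to make this equal to $\eta$. The logarithm of its size is then at most
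\[
Cd\,m^{q+1}\left[\frac{K|\U|}{(1-\delta^{1-b})^{q}(1-\delta^{bq-p})}\right]^m\eta^{-q}.
\]
For small enough $\delta$ the bracket is less than $R_0$, and the claim follows.
\end{proof}

\section{Learning Near-Optimal Policies}

\subsection{Error bounds for the learned policy}

\begin{theorem}\label{upper}
Let Assumption \ref{channel} hold, and let $\kappa>\kappa^*$. From $T$ episodes with i.i.d.\ uniform actions, each of length at most $\log_2T$, one can construct a policy $\hat\gamma$ with
\[
E\Loss(\hat\gamma)\le C(d/T)^{1/\kappa}.
\]
The constant depends only on $\kappa,p,K,|\U|,\beta$.

Suppose instead that Assumption \ref{channel} holds for a channel $g'$ with $\sup_x\|g(x,\cdot)-g'(x,\cdot)\|_{L_1(\nu)}\le\lambda$. Then the bound holds with the additional term $6\lambda/(1-\beta)^2$.
\end{theorem}

Fix $R>K|\U|^2$ with $\beta R^{1/\kappa}<1$, which is possible because $\kappa>\kappa^*$. We first estimate a single $F_t$.

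\begin{lemma}\label{estimate}
There are estimates $\hat F_t$, equal to zero when $dR^m>T$, such that
\[
E\|\hat F_t-F_t\|_*\le C(dR^m/T)^{1/\kappa}+3m\lambda.
\]
\end{lemma}

\begin{proof}
Let $\eta=(dR^m/T)^{1/\kappa}$. If $\eta>1$, take $\hat F_t=0$ and use $\|F_t\|_*\le1$. Otherwise take $\mathcal N$ from Proposition \ref{entropy}, with $q=\kappa-2$ and $R_0=R/|\U|$. By Lemma \ref{reduction}(ii), replacing the factors $g$ in \eqref{F} by $g'$ one at a time moves $F_t$ by at most $m\lambda$. So some $f_0\in\mathcal N$ has $\|f_0-F_t\|_*\le\eta+m\lambda$.

For each pair $f,f'\in\mathcal N$, choose a deterministic $\gamma$ attaining $\|f-f'\|_*$, and define the linear functional
\[
\Psi_{f,f'}(F)=\bar E^\gamma[F\operatorname{sign}(f-f')].
\]
It has norm at most one, and $\Psi_{f,f'}(f-f')=\|f-f'\|_*$. Let $\hat\Psi_{f,f'}$ be the average over the episodes of
\[
A\,c(X_t,U_t)\,\one\{U_{[0,t]}\text{ agrees with }\gamma\}\operatorname{sign}(f-f')(Y_{[0,t]},U_{[0,t]}).
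\]
This variable has mean $\Psi_{f,f'}(F_t)$ by Lemma \ref{reduction}(iii). Agreement has probability $1/A$, so its absolute value and its second moment are both at most $A$. Moreover,
\[
A\log(2|\mathcal N|^2)/T\le C\eta^{\kappa-q}=C\eta^2.
\]
By Proposition \ref{bern}, $\xi=\max_{f,f'}|\hat\Psi_{f,f'}-\Psi_{f,f'}(F_t)|$ satisfies $E\xi\le C\eta$.

Let $\hat F_t$ minimize $\max_{f,f'}|\Psi_{f,f'}(F)-\hat\Psi_{f,f'}|$ over $F\in\mathcal N$. The minimum is at most $\|f_0-F_t\|_*+\xi$. The functional of the pair $(\hat F_t,f_0)$ therefore gives $\|\hat F_t-f_0\|_*\le2\|f_0-F_t\|_*+2\xi$. Thus $\|\hat F_t-F_t\|_*\le3(\eta+m\lambda)+2\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The estimates vanish unless $m\le\log_2T$. Hence backward induction gives a minimizer $\hat\gamma$ of $\sum_t\beta^t\bar E^\gamma\hat F_t$. Insert Lemma \ref{estimate} in \eqref{plugin}, and use $\beta R^{1/\kappa}<1$ and $\sum_t(t+1)\beta^t=(1-\beta)^{-2}$.
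\end{proof}

\subsection{A single trajectory and finite-memory policies}

We next remove the resets, using the minorization condition on the transition kernel from \cite{kara25}.

\begin{assumption}\label{minor}
There are $\delta_0>0$ and a probability measure $\nu_0$ such that $\mathcal T(\cdot|x,u)\ge\delta_0\nu_0(\cdot)$ for all $x,u$.
\end{assumption}

Under uniform actions the hidden chain then has a unique invariant law $\pi_x$. We evaluate policies on an independent run of this stationary system, which the controller takes over at time $0$.

Let $h_t=(Y_{[t-N,t]},U_{[t-N,t-1]})$. Let $\Pi_t$ be the conditional law of $X_t$ given the entire observed past. Let $\Pi(h_t)$ be the filter computed from $h_t$ with prior $\pi_x$ at time $t-N$. As in \cite{ky23,kara25}, set
\[
L_t=\sup_\gamma E^\gamma\|\Pi_t-\Pi(h_t)\|_{TV}.
\]
Write $V^*,Q^*$ for the optimal values as functions of the filter. Here the loss of a policy is its expected cost from time $0$ minus $EV^*(\Pi_0)$.

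\begin{theorem}\label{window}
Let Assumptions \ref{channel} and \ref{minor} hold, take $\kappa,R$ as above, and put $e_T=(dR^N/T)^{1/\kappa}$. Fix $\tau\in(0,1]$ with $\beta|\U|^\tau<1$. One trajectory of $O(\delta_0^{-1}T\log T)$ uniform actions, from any initial state, yields:
\begin{itemize}
\item a policy that uses no data older than $h_0$, with expected loss at most $Ce_T+L_0/(1-\beta)$;
\item a time-invariant policy $U_t=\gamma^N(h_t)$, with expected loss at most $Ce_T^\tau+\frac2{1-\beta}\sum_t\beta^tL_t$.
\end{itemize}
In particular, if $\sup_tL_t$ decays exponentially in $N$, a trajectory of length polynomial in $1/\epsilon$ gives an $\epsilon$-optimal finite-window policy.
\end{theorem}

\begin{proof}
Take $T$ segments of length $\lceil\log_2T\rceil$, each preceded by a gap of $1+\lceil2\delta_0^{-1}\log T\rceil$ steps. By minorization, they can be coupled with independent episodes started from $\pi_x$, except with probability $1/T$. The exceptional event adds at most $1/(T(1-\beta))\le Ce_T$ to the loss.

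Minimize $\sum_{t\ge N}\beta^{t-N}\bar E^\gamma\hat F_t$ over policies whose first $N$ actions are uniform, and shift time back by $N$. By Lemma \ref{estimate} and the argument for \eqref{plugin}, the expected cost of the result is at most $EV^*(\Pi(h_0))+Ce_T$. Both $V^*$ and $Q^*$ are $(1-\beta)^{-1}$-Lipschitz in total variation. This proves the first claim.

Let $\gamma^N(h_0)$ be the action of this policy at time $0$, and put
\[
\rho(h)=Q^*(\Pi(h),\gamma^N(h))-V^*(\Pi(h))\in[0,(1-\beta)^{-1}].
\]
Then $E\rho(h_0)\le Ce_T$. Under $\gamma^N$, the law of $h_t$ has density at most $|\U|^t$ with respect to its stationary law. Averaging also over the training data gives
\[
E\rho(h_t)\le\min\{C|\U|^te_T,(1-\beta)^{-1}\}\le C|\U|^{\tau t}e_T^\tau.
\]
By telescoping the Bellman equation, the loss equals $\sum_t\beta^tE[Q^*(\Pi_t,\gamma^N(h_t))-V^*(\Pi_t)]$. Each expectation is at most $E\rho(h_t)+2L_t/(1-\beta)$, and summing proves the second claim.
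\end{proof}

\subsection{Polynomial time for Lipschitz channels}

The estimator of Lemma \ref{estimate} searches a very large net. For Lipschitz channels we replace it by linear programs over fixed basis functions.

\begin{theorem}\label{poly}
Let $\G=\Lip(K,\alpha)$ and
\[
\kappa>\max\Big\{4,\ n+2,\ \frac{\log(K^2|\U|^3)}{\log(1/\beta)}\Big\}.
\]
From the data of Theorem \ref{upper} one can construct a randomized policy with $E\Loss(\hat\gamma)\le CT^{-1/\kappa}$. The construction, and each decision of the policy, take $O(T^{C})$ arithmetic operations. Here $C$ depends only on $n,\alpha,K,|\U|,\beta,\kappa$.
\end{theorem}

\begin{proof}
By increasing $K$ slightly, we may assume that it is rational. Put $R=K^2|\U|^3$.

\emph{Basis functions.} Let $\mathsf P_j$ be averaging over dyadic cubes of side $2^{-s-j}$. Put $\Delta_0=\mathsf P_0$ and $\Delta_j=\mathsf P_j-\mathsf P_{j-1}$. Set $a_0=M_0=1$, and for $j\ge1$ set $a_j=2\alpha2^{-s-j}$ and $M_j=2^{n(s+j)}$. Then $\|\Delta_jg(x,\cdot)\|_1\le a_j$. By the choice of $\kappa$, we can fix $s$ so large that every $a_j\le1$ and
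\begin{equation}\label{sum}
\beta R^{1/\kappa}\sum_{j\ge0}a_j^{1-2/\kappa}M_j^{1/\kappa}<1.
\end{equation}
Indeed, the terms with $j\ge1$ sum to $O(2^{-s(\kappa-n-2)/\kappa})$.

The densities that are bounded by $K$ and constant on the cubes of level $0$ form a polytope. Its vertices are our basis functions of level $0$. At level $j\ge1$ we use the indicators of the cubes, multiplied by $M_j$.

For $\bj\in\mathbb Z_+^m$, let $\Phi_\bj$ list the tensor products of basis functions of levels $j_0,\dots,j_t$. Let $a_\bj$, $M_\bj$, $\Delta_\bj$ be the corresponding products, and put $F_\bj=\Delta_\bj F_t$. By \eqref{F} and Lemma \ref{reduction}(ii),
\[
F_t=\sum_\bj F_\bj,\qquad\|F_\bj\|_*\le a_\bj,\qquad F_\bj(\cdot,u)=\theta_u^\top\Phi_\bj\ \text{ with }\ \|\theta_u\|_1\le a_\bj.
\]

\emph{Estimation.} Put $v_\bj=R^mM_\bj/T$, and call $\bj$ active if $v_\bj\le a_\bj^2$. Inactive blocks are estimated by zero. An active block satisfies $\sum_k(j_k+1)\le\log_2T$. So there are at most $T$ active blocks over all $t$, each with $O(T^{C})$ basis functions.

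For active $\bj$, for $u\in\U^m$ and $\phi\in\Phi_\bj$, let $z_{u,\phi}$ be the average over the episodes of
\[
A\,\one\{U_{[0,t]}=u\}\,I\,(\Delta_\bj\phi)(Y_{[0,t]}),
\]
where $I$ is Bernoulli with mean equal to the recorded cost. This variable has mean $\langle F_\bj(\cdot,u),\phi\rangle$ and is bounded by $AK^mM_\bj$. Its second moment is at most $AK^m\|\phi\|_2^2\le AK^{2m}M_\bj$. Let $\hat\theta_u$ solve
\[
\min_{\|\theta\|_1\le a_\bj}\ \max_{\phi\in\Phi_\bj}\big|\langle\theta^\top\Phi_\bj,\phi\rangle-z_{u,\phi}\big|.
\]
After rounding $\alpha$ up to an integer at the outset, this is a rational linear program of polynomial size.

Put $\hat F_\bj(\cdot,u)=\hat\theta_u^\top\Phi_\bj$ and $\xi_u=\max_\phi|z_{u,\phi}-Ez_{u,\phi}|$. Comparison with $\theta_u$ gives
\[
\|\hat F_\bj(\cdot,u)-F_\bj(\cdot,u)\|_2^2\le\|\hat\theta_u-\theta_u\|_1\cdot2\xi_u\le4a_\bj\xi_u.
\]
We have $\|f\|_*^2\le\sum_u\|f(\cdot,u)\|_2^2$ and $v_\bj\le1$. Proposition \ref{bern} therefore yields $E\|\hat F_\bj-F_\bj\|_*^2\le Ca_\bj\sqrt{v_\bj}\log T$. Since $\kappa\ge4$, both active and inactive blocks satisfy
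\[
E\|\hat F_\bj-F_\bj\|_*\le C\sqrt{\log T}\;a_\bj(v_\bj/a_\bj^2)^{1/\kappa}.
\]
With $\hat F_t=\sum_\bj\hat F_\bj$, condition \eqref{sum} gives $\sum_t\beta^tE\|\hat F_t-F_t\|_*\le C\sqrt{\log T}\,T^{-1/\kappa}$. Starting from a slightly smaller $\kappa$ removes the logarithm.

\emph{Planning.} We use a finite-horizon form of the multilevel scheme of \cite{beck}. Let $H=\lfloor\log_2T\rfloor$. For a history $h=(y_{[0,t]},u_{[0,t-1]})$, the Bellman equations of the estimated problem are
\[
Q_t(h,u)=\beta^t\hat F_t(h,u)+\int V_{t+1}(h,u,y)\,dy,\qquad V_t=\min_uQ_t,\qquad V_{H+1}=0.
\]
Each active block is bounded by $T$, so $|V_t|\le T^2$. Define random approximations by $V_t^{-1}=V_{H+1}^k=0$, $V_t^k=\min_uQ_t^k$, and
\[
Q_t^k(h,u)=\beta^t\hat F_t(h,u)+\sum_{l=0}^k16^{l-k}\sum_{i=1}^{16^{k-l}}(V_{t+1}^l-V_{t+1}^{l-1})(h,u,Y_{l,i}).
\]
Every summand uses a fresh uniform $Y_{l,i}$ and fresh recursive calls.

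Put $B_t=T^2(7|\U|)^{H+1-t}$. We claim that, at every history, $V_t^k$ has root mean square error at most $B_t2^{-k}$. This is clear for $k=-1$ and for $t=H+1$. Assume it at time $t+1$. The means of the levels telescope, so the bias of $Q_t^k$ is at most $B_{t+1}2^{-k}$. Its standard deviation is at most
\[
\sum_{l=0}^k4^{l-k}\cdot3B_{t+1}2^{-l}\le6B_{t+1}2^{-k}.
\]
Hence $\max_u|Q_t^k-Q_t|$ has root mean square at most $B_t2^{-k}$, which proves the claim. A similar induction bounds the number of recursive calls by $(5|\U|)^{H+1-t}32^k$.

Acting greedily with respect to $Q_t^k$ loses at most $2(H+1)B_02^{-k}$ in the estimated problem. Some $k=O(\log T)$ makes this at most $1/T$, at polynomial cost. Adding it to \eqref{plugin} completes the proof.
\end{proof}

\section{Optimality of the Exponent}

A general learner may select each action from everything it has recorded. We call a learner \emph{cost-blind} if its exploration depends only on its own randomization and on the observations and actions of the current and earlier episodes. It still uses the costs to compute $\hat\gamma$. Define
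\[
\Lambda=\log(K|\U|^2),\qquad
\Lambda'=\Lambda-\frac{\log K\,\log|\U|}{\log(K|\U|)},\qquad
\kappa'=\max\Big\{4,\ n+2,\ \frac{\Lambda'}{\log(1/\beta)}\Big\}.
\]
Take $p=n$ in \eqref{kstar}. The inequality $(a+b)(2a+b)\ge(3+2\sqrt2)ab$ shows that $\kappa'\ge(2\sqrt2-2)\kappa^*$.

\begin{theorem}\label{lower}
Fix $n\ge1$, $K>1$, $|\U|\ge2$ and $\beta\in(0,1)$.
\begin{itemize}
\item For each $0<\kappa<\kappa^*$ there is $\alpha<\infty$ with the following property. For all large $T$, every cost-blind learner has $E\Loss(\hat\gamma)\ge T^{-1/\kappa}$ on some POMDP with finitely many hidden states and densities in $\Lip(K,\alpha)$.
\item For $0<\kappa<\kappa'$, the same holds for every learner.
\end{itemize}
\end{theorem}

The exponents are worst-case over $\alpha$, and a particular class may be easier. The models for the first and third terms use a finite set of densities that does not depend on $T$. Those two bounds therefore also apply to linear classes.

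In every model below, the hidden state contains a clock and the cost vanishes except at one time $t_*$. At that time it equals $(1-\sg(U_{t_*})Z)/2$. Here $\sg:\U\to\{\pm1\}$ is a fixed surjection, and $Z\in\{\pm1\}$ is a function of the hidden state. The \emph{gain} of a policy is $E[\sg(U_{t_*})Z]$. Its loss is $\beta^{t_*}/2$ times its shortfall in gain.

Observations are uniform unless specified otherwise. We may assume that every episode ends at $t_*$ and reveals $Z$. We draw the model at random and bound the average loss. Put $\eta=\min\{1/2,K-1\}$. Densities written on $[0,1]$ act on the first coordinate of $[0,1]^n$.

\subsection{The terms $n+2$ and $4$}

\begin{lemma}\label{regression}
Suppose that the actions do not affect the dynamics, that $Y=Y_{[0,t_*]}$ is uniform, and that $E[Z|Y]=\sum_{i=1}^Ds_i\psi_i(Y)$. Let the $\psi_i$ be orthogonal with $L_2$ norm $\sigma$ and $\sum_i|\psi_i|\le1/2$. If the parameters $s_i$ are independent uniform signs, then every learner has expected gain at most $2\sigma^2\sqrt{DT}$.
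\end{lemma}

\begin{proof}
The data are $T$ copies of $(Y,Z)$. With $\bar s_i=E[s_i|\text{data}]$, the expected gain is at most $E\|\sum_i\bar s_i\psi_i\|_1\le\sigma(\sum_iE\bar s_i^2)^{1/2}$. The $\chi^2$ divergence of one sample from its law with $s_i$ replaced by $0$ is at most $4\sigma^2/3$. By Pinsker's inequality,
\[
E\bar s_i^2\le2I(s_i;\text{data})\le2I(s_i;\text{data}\,|\,s_j,\ j\ne i)\le\tfrac83T\sigma^2.\qedhere
\]
\end{proof}

For the term $n+2$, take $t_*=0$ and $M=\lceil(16T)^{1/(n+2)}\rceil$. Divide $[0,1]^n$ into $D=M^n$ equal cubes. Let $\psi_i$ equal $M^{-1}\prod_l\sin(2\pi My^l)$ on cube $i$ and zero elsewhere. The hidden state is a uniform sign $Z$, with observation density $1+Z\sum_is_i\psi_i$. For large $T$ this lies in $\Lip(K,2\pi n)$.

The optimal gain is $(2/\pi)^n/M$. Since $\sigma^2=2^{-n}M^{-n-2}$, Lemma \ref{regression} bounds the learner's gain by $2^{-n-1}/M$. The loss is thus at least a constant multiple of $T^{-1/(n+2)}$.

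For the term $4$, fix $M\ge2$ and let $\ell$ be minimal with $D=M^\ell\ge6\sqrt T$. The hidden state holds a uniform $i\in[M]^\ell$ and independent uniform signs $z_1,\dots,z_\ell$. The $k$th observation has density $1+\eta z_k\sin(2\pi i_ky)$. Take $t_*=\ell$ and $Z=s_i\prod_kz_k$. Lemma \ref{regression} applies with
\[
\psi_i(y)=D^{-1}\prod_k\eta\sin(2\pi i_ky_k),\qquad\sigma=(\eta/\sqrt2)^\ell/D.
\]
It bounds the learner's gain by $\frac13(\eta^2/2)^\ell D^{-1/2}$. By the Khintchine and Cauchy--Schwarz inequalities, the average optimal gain is at least
\[
(2D)^{-1/2}\sum_i\|\psi_i\|_1=(2\eta/\pi)^\ell(2D)^{-1/2}.
\]
This is more than twice the learner's gain. The loss is thus at least a constant multiple of $(2\beta\eta/\pi)^\ell T^{-1/4}$. Since $\ell\le1+\log(6\sqrt T)/\log M$, a large $M$ gives every $\kappa<4$.

\subsection{Models for the third term}

Fix a small $\iota\in(0,\log K)$. Fix integers $q\ge\max\{2,\iota^{-1}\log|\U|\}$ and $r\ge1+\iota^{-1}\log(K|\U|)$. We need a code whose message can be decoded at the end, but whose partial likelihoods behave almost independently.

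\begin{lemma}\label{code}
There is a finite set of Lipschitz densities on $[0,1]$, bounded by $K$, with the following property. For all large $t$ there are $B=\lfloor K^te^{-\iota t}\rfloor$ products $G_1,\dots,G_B$, each of $t$ of these densities, such that:
\begin{enumerate}
\item[(a)] $b$ can be recovered from a sample of $G_b$ with probability at least $1/2$;
\item[(b)] if $G_b^{k}$ is the product of the first $k\le t$ factors, then $\big\|\sum_{b\in S}G_b^k\big\|_q\le e^{\iota t}(|S|+K^k)$ for all $S\subset[B]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\zeta\in(0,1)$ and a rational $K'=n_0/n_1\in(\sqrt K,K)$. Choose a Lipschitz, $1$-periodic function $0\le\psi\le K$ of mean one that vanishes on $[1/K',1]$. For $i\in[J]$ put $\psi_i(y)=\psi(n_0^iy)$. Then $\psi_i\le K\one_{E_i}$, where $E_i=\{y:n_0^iy\bmod1<1/K'\}$. These events have probability $1/K'$. They are independent, since they concern different digits in base $n_0$.

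A word in $[J]^t$ agrees in more than $\zeta t$ positions with at most $2^tJ^{(1-\zeta)t}$ words. If $J^\zeta\ge2K$, greedy selection thus gives $B$ words $x(b)$, any two of which agree in at most $\zeta t$ positions. Put $G_b=\bigotimes_k\psi_{x_k(b)}$.

A sample of $G_b$ lies in $\prod_kE_{x_k(b')}$ for some $b'\ne b$ with probability at most $B(K/K'^2)^{(1-\zeta)t}$. For $K'$ close to $K$, small $\zeta$ and large $t$, this is at most $1/2$. This proves (a).

Any $i\le q$ distinct codewords have pairwise distinct letters outside at most $q^2\zeta t$ positions. The integral of the product of their densities $G_b^k$ is therefore at most $\Gamma^q$, where $\Gamma=(K/K')^tK^{q^2\zeta t}$. Expand the $q$th power of the sum in (b), and bound each repeated factor by $K^k$. This gives
\[
\Big\|\sum_{b\in S}G_b^k\Big\|_q^q\le q^q\Gamma^q\sum_{i=1}^q|S|^iK^{k(q-i)}\le\big(q\Gamma(|S|+K^k)\big)^q.
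\]
Finally, choose $K'$ and $\zeta$ so that $q\Gamma\le e^{\iota t}$ also holds for large $t$.
\end{proof}

Fix an integer $M>r^2$. Call $\lceil My\rceil$ the \emph{letter} of $y\in(0,1]$, and put $\vartheta(y)=\eta\sin(2\pi My)$. For a table $\sigma\in\{\pm1\}^M$, define
\[
g_\sigma(y)=1+\sigma(\lceil My\rceil)\vartheta(y).
\]
This is a $2\pi M$-Lipschitz density bounded by $K$.

From now on $A=|\U|^t$. Let $\ell_1$ be maximal with $W:=M^{\ell_1}\le A$, so that $A\le MW$. Let $\ell_2$ be minimal with $(M/r^2)^{\ell_2}\ge100e^{r\Lambda t}$. The unknown parameters are
\[
\tau(u)\in[M]^{\ell_1},\qquad s_{b,u,k}\in\{\pm1\}^M\qquad(u\in\U^t,\ b\in[B],\ k\in[\ell_2]).
\]
They are drawn once, independently and uniformly. An episode has three phases.
\begin{enumerate}
\item The hidden state holds fresh uniform tables $\sigma_1,\dots,\sigma_{\ell_1}$. The first $\ell_1$ observations have densities $g_{\sigma_k}$. Their letters form the \emph{context} $w$.
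\item The hidden state holds a fresh uniform \emph{message} $b\in[B]$. The next $t$ observations have density $G_b$. The $t$ actions taken in this phase form the \emph{arm} $u$, which is stored in the hidden state.
\item The hidden state holds fresh uniform signs $z_1,\dots,z_{\ell_2}$. The next $\ell_2$ observations have densities $g_{z_ks_{b,u,k}}$. Their letters form a word $w'$.
\end{enumerate}
Take $t_*=\ell_1+t+\ell_2$ and $Z=\prod_k\sigma_k(\tau_k(u))\prod_kz_k$.

The observations of phases 1 and 3 are uniform. Hence the joint law of the message, observations and actions under a given policy does not depend on the parameters. An observation $y$ of phase 1 gives the entry $\sigma_k(\lceil My\rceil)$ conditional mean $\vartheta(y)$, and leaves the other entries uniform. Therefore
\begin{equation}\label{signal}
E[Z\mid b,u,\text{observations}]=\one\{w=\tau(u)\}\,s_{b,u}(w')\,\Theta,
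\qquad s_{b,u}(w')=\prod_ks_{b,u,k}(w'_k).
\end{equation}
Here $\Theta$ is the product of $\vartheta$ over the observations of phases 1 and 3. It is independent of $(w,b)$, and $\omega:=E|\Theta|=(2\eta/\pi)^{\ell_1+\ell_2}$.

A given context equals $\tau(u)$ for some $u$ with probability $1-(1-1/W)^A\ge1/2$. A controller that knows the parameters plays such an arm, decodes a message $\hat b$, and ends with the sign of $s_{\hat b,u}(w')\Theta$. Incorrect decoding contributes zero on average over the tables. So the average optimal gain is at least $\omega/4$.

\subsection{Bounds on the gain of a learner}

\begin{lemma}\label{blind}
If $T\le BW^2/8$, every cost-blind learner has expected gain at most $\omega/8$.
\end{lemma}

\begin{proof}
Call $(b,u)$ exposed if it occurs in an episode with context $\tau(u)$. For a cost-blind learner, the contexts, messages and arms are independent of the parameters. The expected number of exposed pairs is therefore at most $T/W$.

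Condition on the data, the messages and $\tau$. By \eqref{signal}, the tables of the unexposed pairs are still uniform, so these pairs contribute zero expected gain. Any one pair contributes at most $\omega/(BW)$. The expected gain is thus at most $\omega T/(BW^2)$.
\end{proof}

A general learner can concentrate on an arm once it knows the matching context. We show that finding this context requires repeating the same context, message and arm $r$ times. Lemma \ref{code}(b) limits how often the learner can arrange such repetitions.

\begin{lemma}\label{adaptive}
Let $k=\lfloor t\log|\U|/\log(K|\U|)\rfloor$. If $t$ is large and $r\le T\le e^{-4\iota t}WB|\U|^k$, every learner has expected gain at most $\omega/8$.
\end{lemma}

\begin{proof}
Call $(w,u)$ \emph{tested} once some triple $(w,b,u)$ has occurred $r$ times. We strengthen the learner as follows. It sees all $T$ words $w'$ in advance, and it is told $b$ after each episode. When $(w,u)$ becomes tested, it is told whether $\tau(u)=w$. If so, we call $u$ \emph{found}. We condition on the learner's randomization.

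\emph{Step 1: few pairs are tested.} Consider episode $e$, given the information available at the end of its first phase. For $v\in\U^k$, let $\nu_e(v)$ be the Lebesgue measure of those values of the next $k$ observations for which the arm begins with $v$. Put $p_e(v)=\nu_e(v)^{1-1/q}$. Then $\sum_vp_e(v)\le|\U|^{k/q}\le e^{\iota t}$. For any set $S$ determined by this information, H\"older's inequality and Lemma \ref{code}(b) give the conditional bound
\begin{equation}\label{hit}
P(b\in S,\ u\text{ begins with }v)\le p_e(v)\,e^{\iota t}\,\frac{|S|+K^k}B.
\end{equation}

For each $v$, charge $p_e(v)$ to $(w_e,v)$, where $w_e$ is the context of the episode. Call $(w,v)$ exhausted once its total charge, including the current episode, exceeds $Be^{-2\iota t}$. At most $Te^{3\iota t}/B\le e^{-\iota t}W|\U|^k$ pairs are ever exhausted. They account for at most $e^{-\iota t}WA$ pairs $(w,u)$.

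Fix $(w,v)$, and count only the episodes with context $w$ in which $(w,v)$ is not exhausted. Let $N_i$ be the number of pairs $(b,u)$, with $u$ beginning with $v$, that occur at least $i$ times in these episodes. An episode can add to $N_{i+1}$ only if its message belongs to a pair that has already occurred $i$ times. There are at most $N_i$ such messages. Summing \eqref{hit} over the counted episodes gives
\[
EN_{i+1}\le e^{-\iota t}(EN_i+K^k),\qquad N_0\le AB.
\]
By the choice of $r$, we get $EN_r\le3e^{-\iota t}K^k$ for large $t$. Sum over $(w,v)$, use $(K|\U|)^k\le A$, and add the exhausted pairs. This gives
\begin{equation}\label{tested}
E\,\#\{\text{tested pairs}\}\le4e^{-\iota t}WA.
\end{equation}
The bound also holds conditionally on the words $w'$.

\emph{Step 2: untested contexts are indistinguishable.} Except with probability $T^r(r^2/M)^{\ell_2}\le1/100$, every $r$ of the words $w'$ have a coordinate in which they are pairwise distinct. Fix words with this property. For each $(b,u)$, the values of $s_{b,u}$ on any $r$ of these words are then independent uniform signs.

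The likelihood of the learner's history factors over the arms. By \eqref{signal}, and apart from the answers to the tests, the factor of arm $u$ is proportional to
\[
\prod_{e:\,u_e=u}\Big(1+Z_e\Theta_e\,\one\{w_e=\tau(u)\}\,s_{b_e,u}(w'_e)\Big).
\]
Suppose that $\tau(u)=w$ and that $(w,u)$ is untested. Each message occurs fewer than $r$ times with $(w,u)$, so the signs $s_{b_e,u}(w'_e)$ that enter the product are independent and uniform. The average of the product over the tables is therefore $1$, whatever $w$ is. Thus, as long as $u$ is not found, $\tau(u)$ is conditionally uniform on the contexts not yet tested with $u$.

\emph{Step 3: the gain.} Put $\varphi=e^{-\iota t/2}$, which is at most $1/2$ for large $t$. Given the earlier history, the triple of an episode is independent of the parameters. So, until an arm is found, each of its first $\lfloor\varphi W\rfloor$ tests succeeds with conditional probability at most $2/W$. It is found within these tests with probability at most $2\varphi$. By \eqref{tested}, the expected number of arms with more than $\varphi W$ tests is at most $4\varphi A$.

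Hence, on average, at most $6\varphi A$ arms are found or have more than $\varphi W$ tests. By \eqref{signal}, each contributes at most $\omega/W$ to the gain. For every other arm, each value of $\tau(u)$ has conditional probability at most $2/W$. These other arms together contribute at most $2\omega/W$. Including the exceptional event of Step 2, the expected gain is at most
\[
\omega\big(6\varphi M+2/W+1/100\big),
\]
which is at most $\omega/8$ for large $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The terms $4$ and $n+2$ were established above for all learners. For the third term, the coefficient of $t$ in $\ell_1+\ell_2$ tends to zero as $M\to\infty$. Fix $M$ so that $\beta^{\ell_1+\ell_2}\omega/16\ge e^{-\iota t}$ for large $t$. This fixes a finite set of densities, and hence $\alpha$.

Let $\Lambda_0=\Lambda$ for cost-blind learners and $\Lambda_0=\Lambda'$ for general learners. Take $\iota<\Lambda_0/6$ and $t=\lceil\log T/(\Lambda_0-6\iota)\rceil$. Up to constant factors,
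\[
BW^2\asymp e^{(\Lambda-\iota)t},\qquad WB|\U|^k\asymp e^{(\Lambda'-\iota)t}.
\]
So for large $T$, Lemma \ref{blind} or Lemma \ref{adaptive} applies, respectively. The average loss is then at least
\[
\frac{\beta^{t_*}}2\Big(\frac\omega4-\frac\omega8\Big)\ge(\beta e^{-\iota})^t\ge\beta e^{-\iota}\,T^{-(\log(1/\beta)+\iota)/(\Lambda_0-6\iota)}.
\]
If $\kappa<\Lambda_0/\log(1/\beta)$ and $\iota$ is small enough, this exceeds $T^{-1/\kappa}$ for large $T$. Some model in the family has loss at least the average.
\end{proof}

\end{document}
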